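# The Limits of Auditing Maximum Weighted Loss Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Khani, Raghunathan and Liang showed that coarse loss variance determines maximum weighted loss discrepancy (MWLD) up to a logarithmic factor. We ask how many samples it takes to do better. The sensitive attributes split the population into $T$ cells, and an auditor must tell MWLD at most $\gamma$ from MWLD at least $\kappa\gamma$. We prove three results.

1) The exact factor guaranteed by the variance is $\kappa_*=\sqrt{2+\ln(1/(\sqrt8\gamma))}$.

2) If the cell masses are known, any factor above $\kappa_*$ costs $O(\sqrt T)$ samples, but no auditor with $T^{0.99}$ samples improves $\kappa_*$ by more than an additive $o(1)$ as $\gamma\to0$.

3) Well below $\kappa_*$, the sample complexity is, up to absolute constants, $T/(\gamma^2\ln T)$ times $e^{-2\kappa^2}$, $e^{-\kappa^2}$ or $\kappa^{-4}\ln\kappa$, according as the masses are equal, known or unknown.

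The third result assumes that $\gamma\ge T^{-1/10}$ and that $\kappa$ exceeds an absolute constant.

## 1 Introduction

A predictor with small average loss can still fail part of a population, and that part may be visible only when several sensitive attributes are combined. Khani, Raghunathan and Liang [8] measure such failures by the maximum weighted loss discrepancy (MWLD). With square-root weights, and groups defined by sensitive attributes $A$, it is

$$M=\max_S\sqrt{\mathbb P[A\in S]}\;\big|\mathbb E[\ell\mid A\in S]-\mathbb E[\ell]\big|.$$

They prove that the coarse loss variance $V=\mathrm{Var}[\mathbb E[\ell\mid A]]$ satisfies

$$M\le\sqrt V\le M\sqrt{2-4\ln M},\tag{1}$$

and use $V$ in place of $M$. They also show that the empirical $V$ converges at roughly the rate $\sqrt{T/n}$, where $T$ is the number of values of $A$. This number grows exponentially with the number of attributes.

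The logarithm in (1) looks like a defect of one statistic. We show that it is unavoidable for every method that uses substantially fewer than $T$ samples.

We first find the exact form of (1) (Proposition 1). We then show that the sample complexity jumps almost exactly at the resulting factor (Theorem 1). Our main result gives the cost of smaller factors (Theorem 2). This cost depends exponentially on the *square* of the factor when the distribution of $A$ is known, and polynomially when it is unknown.

**Setup.** A population is a law of $(A,\ell)$ on $\{1,\dots,T\}\times[0,1]$. Cell $a$ has mass $p_a=\mathbb P[A=a]$ and mean loss $\theta_a$, and $\mu=\mathbb E[\ell]$. Cells of mass zero are ignored. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 2 Auditing Maximum Weighted Loss Discrepancy

**Definition 1.** A $(\gamma,\kappa)$-auditor receives i.i.d. samples of $(A,\ell)$. With probability at least $2/3$, it accepts if $M\le\gamma$ and rejects if $M\ge\kappa\gamma$. Let $n_{\rm eq}\le n_{\rm kn}\le n_{\rm un}$ be the least sufficient sample sizes when the masses are, respectively, all $1/T$, arbitrary but known, and unknown.

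Known masses model an auditor who has census data or many unlabeled examples.

**Norm interpretation.** For $x\in\mathbb R^T$, let $\bar x_S$ be the $p$-weighted mean of $x$ on $S$, and put $\|x\|=\max_S\sqrt{p(S)}\,|\bar x_S|$. This is the classical weak-$L^2$ norm, and we use it for random variables too. We have $M=\|\theta-\mu\|$, and adding a constant $t$ to $x$ changes $\|x\|$ by at most $|t|$.

**Multiscale interpretation.** Let $\phi_s(x)=(2sx-s^2)_+$ for $s\in\mathbb R$. Selecting the cells with positive terms gives

$$\sum_ap_a\phi_s(x_a)=\max_S\,p(S)\big(\bar x_S^2-(\bar x_S-s)^2\big),\qquad\text{so}\qquad\|x\|^2=\max_s\sum_ap_a\phi_s(x_a).\tag{2}$$

On the other hand, $x^2=\frac12\int\phi_s(x)\,ds/|s|$. Thus $M^2$ is the maximum of a profile over scales $s$, and $2V$ is its integral on a logarithmic axis. An auditor has to decide whether the variance is spread over many scales or concentrated at one.

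## 3 Auditing with Coarse Loss Variance

Define

$$\kappa_*^2=2+\ln\frac1{\sqrt8\,\gamma}.$$

**Proposition 1.** *If $M\le\gamma\le1/6$, then $V\le\kappa_*^2\gamma^2$. The bound is approached by populations with equal masses as $T\to\infty$.*

So the coefficient $4$ in (1) can be lowered to $1$ and no further. The proof is in Appendix A. The next theorem shows that $\kappa_*$ is also a threshold for arbitrary auditors.

**Theorem 1.** *Fix $\gamma\le1/6$ and $\kappa>1$, and let $T\to\infty$. If $\kappa>\kappa_*$, then $n_{\rm kn}=O(\sqrt T)$. If $\kappa^2<\kappa_*^2/(1+4\gamma^2\kappa_*^2)$, then $n_{\rm eq}=\Omega(T^{2/3})$.*

*Proof sketch.* Cells sampled twice reveal $V$. For the lower bound, we pair the extremal law of Proposition 1 with a two-point law of the same mean and variance. They cannot be told apart until some cell is sampled three times. Appendices B.1 and C.1 give the details.

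At $\gamma=0.01$, for example, (1) gives the factor $4.52$. The factor $2.36$ is achievable with $O(\sqrt T)$ samples, and $2.35$ is not.

## 4 Going Below the Variance Factor

We measure the improvement over the variance by

$$m=e^{\kappa_*^2-\kappa^2}\asymp e^{-\kappa^2}/\gamma.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold whenever $\gamma\ge T^{-1/10}$ and $C\le\kappa\le c/\gamma$.*

*(a) Equal masses. If $m\ge1$, then*

$$\Big(m+\frac{m^2}{\ln T}\Big)T^{1-C/m}\ \lesssim\ n_{\rm eq}\ \lesssim\ \Big(m+\frac{m^2}{\ln T}\Big)T^{1-c/m}.$$

*In particular, if $m\ge\ln T$, then*

$$n_{\rm eq}\asymp\frac{T}{\gamma^2\ln T}\,e^{-2\kappa^2}.$$

*(b) Known masses. If $m\ge C\ln T$, then*

$$n_{\rm kn}\asymp\frac{T}{\gamma^2\ln T}\,e^{-\kappa^2}.$$

*(c) Unknown masses. Throughout the range,*

$$n_{\rm un}\asymp\frac{T}{\gamma^2\ln T}\cdot\frac{\ln\kappa}{\kappa^4}.$$

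*Proof sketch.* For the lower bounds in (a) and (b), one population has variance about $\gamma^2$ at each of about $\kappa^2$ scales between $\gamma$ and $\gamma e^{\kappa^2}$. The other moves almost all of this variance to the middle scale $\gamma e^{\kappa^2/2}$. Small corrections make many moments agree without pushing the first population's MWLD above $\gamma$. Mixing all scales in every cell proves (a). Giving each scale its own cells, with suitable masses, proves (b). For (c), many light, strongly biased cells are imitated by a few heavier cells whose biases are spread over $\ln\kappa$ scales.

For the upper bounds, we replace $\phi_s$ by entire functions that have unbiased estimators. In (a) and (b) these must lie above $\phi_s$ and lose nothing in the leading term, since a constant factor there would change the exponent. The complete proofs are in Appendices B and C.

**Corollary 1.** *Fix $\delta\in(0,1/2)$ and a sufficiently small $\gamma$. With equal or known masses, the infimum $\kappa$ of the factors achievable with $O(T^{1-\delta})$ samples satisfies*

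$$\kappa_*^2-\ln(C/\delta)\le\kappa^2\le\kappa_*^2.$$

*Proof.* Theorem 1 gives the upper bound. By Theorem 2(a), an achievable factor has $C/m\ge\delta$. ∎

With unknown masses there is no drop at $\kappa_*$. By (c), order $T/\ln T$ samples are needed for every fixed $\gamma$ and $\kappa$ in the range.

## 5 Related work

**Algorithmic fairness.** MWLD, coarse loss variance and (1) are due to [8]. Kearns et al. [7] audit subgroups weighted linearly by size. The closest auditing result is that of Monteiro Paes et al. [10], who test whether a conditional value-at-risk gap is zero or large with $O(\sqrt T)$ samples, and show that this is optimal for equal masses. The $O(\sqrt T)$ estimator in Theorem 1 is likewise a standard second-moment statistic. Our contribution there is the exact tolerance it allows and the proof that this is essentially optimal.

**Tolerant testing.** The $T/\ln T$ barrier for estimating $\ell_1$ distance is due to Valiant and Valiant [14]; see also [5]. Canonne et al. [3] determine the cost of tolerance for $\ell_1$ distance up to a logarithmic factor, and Kania et al. [6] study $\ell_p$ norms of Gaussian means. Those trade-offs are polynomial in the tolerance, unlike (a) and (b). A rescaling of the lower bound in [3] gives the lower bound in (c) apart from the factor $\ln\kappa$.

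**Moment methods.** Moment-matching priors, their duality with polynomial approximation, and unbiased estimation of approximants come from [9, 2, 14, 15]. Lower bounds of the form $T^{1-1/L}$ by counting collisions appear in [11]. Moments of a population of Bernoulli parameters are used in [13]. Identity (2) is a relative of the variational formula in [12], and Lemma 5 restates the classical Poisson–Charlier variance expansion.

## 6 Conclusion

With known masses, coarse loss variance gives essentially the best approximation of MWLD available from $T^{1-\delta}$ samples. We also found the cost of better approximations in three models. We have not determined the constant in the exponent of (a) when $m\ll\ln T$, or the order of $n_{\rm kn}$ in that range. Theorem 2 also leaves open factors close to $1$ and tolerances below $T^{-1/10}$.

## A Preliminaries and the variance bound

In proving Theorem 2 we may take $\kappa$ and $T$ larger, and $\kappa\gamma$ smaller, than any given absolute constants. Terms $o(1)$ are uniform as $T\to\infty$. We use two classical facts of Bernstein type [4, 1].

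**(P1)** Let $h$ be a polynomial of degree at most $d$ with $|h|\le1$ on $[-1,1]$. Then $|h'(x)|\le d/\sqrt{1-x^2}$ on $(-1,1)$. For complex $z$, $|h(z)|\le|z+\sqrt{z^2-1}|^d\le e^{d|z|}$, using the branch of modulus at least one.

**(P2)** If $f$ is entire of exponential type at most $\Omega$ and $|f|\le1$ on $\mathbb R$, then $|f^{(j)}(z)|\le\Omega^je^{\Omega|\mathrm{Im}\,z|}$ for all $j\ge0$.

Taking $s=\pm2t$ in (2) gives

$$\mathbb E(\pm X-t)_+\le\|X\|^2/(4t)\qquad(t>0).\tag{3}$$

*Proof of Proposition 1.* Let $X=\theta_A-\mu$ and $t_0=\gamma/\sqrt2$. There are $b,b'\ge2t_0$ with $X\in[-b',b]$ and $bb'\le1/4$. Indeed, take $b'=\mu$ and $b=1-\mu$, and if either is below $2t_0$, raise it to $2t_0\le1/4$.

Let $u(t)=\mathbb E(X-t)_+$ for $t\ge0$ and $u(t)=\mathbb E(t-X)_+$ for $t<0$. Then $V=2\int u$, and $u(t)\le\gamma^2/(4|t|)$ by (3).

- The function $\mathbb E|X-t|=2u(t)+|t|$ is convex and at most $2t_0$ at $\pm t_0$. So $[-t_0,t_0]$ contributes at most $3t_0^2=3\gamma^2/2$ to $V$.
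- The interval $[t_0,b/2]$ contributes at most $\frac{\gamma^2}2\ln\frac b{2t_0}$.
- On $[b/2,b]$, $u$ is convex, with $u(b/2)\le\gamma^2/(2b)$ and $u(b)=0$. This contributes at most $\gamma^2/4$.

The negative side is the same, so $V\le2\gamma^2+\frac{\gamma^2}2\ln\frac{bb'}{2\gamma^2}\le\kappa_*^2\gamma^2$.

For sharpness, let $U$ be uniform on $(0,1/2)$. Let $X_\gamma$ have an independent uniform sign, with $|X_\gamma|=1/2$ if $U\le4\gamma^2$ and $|X_\gamma|=\gamma/(2\sqrt U)$ otherwise. The integral of $X_\gamma$ over its top $\alpha$ of probability is $\min(\alpha/2,\gamma\sqrt\alpha)$ for $\alpha\le1/2$, and decreases to zero afterwards. Hence $\|X_\gamma\|=\gamma$. Direct integration gives $\mathbb EX_\gamma^2=\kappa_*^2\gamma^2$. Approximating the quantile function in $L^2$ by its averages over $T$ equal intervals, which does not increase the norm, finishes the proof. ∎

## B Lower bounds

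### B.1 Random populations

Each prior draws independent pairs $(p_a,x_a)$ with $|x_a|\le1/2$. Cell $a$ has mass proportional to $p_a$ and Bernoulli$(1/2+x_a)$ loss. Every cell either has $p_a\le T^{-3/4}$ surely, or has fixed $p_a$ and $x_a=0$.

**Lemma 1.** *With probability $1-o(1)$, the sums $\sum p_a$, $\sum p_ax_a$ and $\sum p_a\phi_s(x_a)$, for all $s$, are within $T^{-0.24}$ of their expectations.*

*Proof.* For one sum, Hoeffding's inequality bounds the probability of a deviation $T^{-0.24}/2$ by $2\exp(-T^{0.02}/2)$. The map $s\mapsto\phi_s(x_a)$ is 1-Lipschitz and vanishes for $|s|\ge1$. So a union bound over a grid of spacing $1/T$ suffices. ∎

In the *Poisson experiment*, the numbers of ones and zeros in cell $a$ are independent Poisson variables with means $2np_a(1/2\pm x_a)$. If $\sum p_a=1+o(1)$ and $n\to\infty$, this supplies $n$ i.i.d. samples with probability $1-o(1)$. To rule out $n$-sample auditors, it therefore suffices to find two priors that satisfy the two hypotheses with probability $1-o(1)$ and give data at total variation distance at most $1/4$, in either experiment.

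**Lemma 2.** *The following hold for two such priors, with $c_0$ a small absolute constant.*

*(i) Suppose $p_a=1/T$ and the first $L$ moments of each $x_a$ agree. The distance between $n$-samples is at most $T\big(en/((L+1)T)\big)^{L+1}$.*

*(ii) Suppose the $p_a$ are fixed and common, the first $L\ge\ln T$ moments of each $x_a$ agree, and $np_ax_a^2\le c_0L$ surely. The distance in the Poisson experiment is at most $1/T$.*

*(iii) The same conclusion holds if $L\ge\ln T$ and, in every cell where the priors differ, $np_a\le c_0L$ surely and the moments $\mathbb E[p_a^ix_a^j]$ agree for $0\le j\le i\le L$.*

*Proof.* (i) Given the sampled cell labels, the losses have the same law unless some cell appears more than $L$ times. That event has probability at most $T\binom n{L+1}T^{-L-1}$.

(ii) Let $\Lambda_x$ be the likelihood ratio of one cell relative to $x=0$. The Poisson generating function gives $\mathbb E_0[\Lambda_x\Lambda_y]=e^{8np_axy}$. If $\Delta_j$ is the difference of the $j$th moments, the squared $L^2$ distance between the two mixed likelihood ratios is

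$$\sum_{j>L}\frac{(8np_a)^j\Delta_j^2}{j!}\le4\sum_{j>L}\frac{(8c_0L)^j}{j!}\le e^{-4L}.$$

So each cell contributes at most $T^{-2}$ to the total variation distance.

(iii) Expand the probabilities $e^{-u-v}u^kv^l/(k!\,l!)$ in powers of the two Poisson means $u,v$. Terms of total degree at most $L$ have equal expectations under the priors. Summed over $k,l$, the terms of degree $j$ have absolute sum $(2u+2v)^j/j!\le(4c_0L)^j/j!$. Again each cell contributes at most $e^{-2L}\le T^{-2}$. ∎

*Proof of the lower bound in Theorem 1.* Take $\gamma'<\gamma$ so close to $\gamma$ that $v=\mathbb EX_{\gamma'}^2$ satisfies $v/(1+4v)>\kappa^2\gamma^2$. Under the first prior, $x_a$ has the law of $X_{\gamma'}$. Under the second, $x_a=1/2$ with probability $4v/(1+4v)$ and $x_a=-2v$ otherwise. This law has mean zero, variance $v$ and squared norm at least $v/(1+4v)$. Apply Lemma 1, and Lemma 2(i) with $L=2$ and $n=\lfloor T^{2/3}/2\rfloor$. ∎

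### B.2 Moving variance between scales

**Lemma 3.** *Let $L\ge3$ be odd. Let $\sigma$ be a finite signed measure on $[-\rho,\rho]$ with vanishing first and second moments. There is a signed measure $\eta$ on $E=\{\rho\le|x|\le20L\rho\}$ with the same moments of orders $1,\dots,L$ as $\sigma$, and*

$$\int|x|^3\,d|\eta|\lesssim\int|x|^3\,d|\sigma|.$$

*Proof.* By scaling, take $\rho=1$, and put $R=20L$. Let $q$ be a polynomial of degree at most $L$ with $q(0)=0$ and $|q(x)|\le|x|^3$ on $E$.

As $L$ is odd, $P(x)=20\sin(L\arcsin(x/R))/x$ is a polynomial of degree $L-1$. On $E$ we have $|P(x)|\le20/|x|$. For complex $|z|\le2$ we have $|P(z)|\ge1/2$, because

$$P(z)=\frac{\sin w}{w}\cdot\frac{\arcsin v}{v},\qquad v=z/R,\quad w=L\arcsin v,\quad|v|,|w|\le0.11.$$

The polynomial $h=qP^3$ has degree at most $4L$, and $|h|\le20^3$ on $E$. Let $B=\max_{[-R,R]}|h|$. By (P1), $|h'|\le B/4$ on $[-1,1]$. Thus $B\le20^3+B/4$, so $B\lesssim1$. By (P1) again, $|h|\le Be^{0.4}$ on $|z|\le2$, and hence $|q|\lesssim1$ there.

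By Cauchy's estimate, the $j$th coefficient of $q$ is $O(2^{-j})$. The linear and quadratic terms integrate to zero against $\sigma$, so $|\int q\,d\sigma|\lesssim\int|x|^3d|\sigma|$. This bounds the norm of the functional $q/|x|^3\mapsto\int q\,d\sigma$ on a subspace of $C(E)$. The Hahn–Banach and Riesz theorems represent it by a measure $|x|^3\eta$ of the same norm. ∎

**Lemma 4.** *Let $J\ge2$ be an integer and $L\ge3$ be odd. There are numbers $\rho_1,\dots,\rho_J$ and positive measures $\xi_j^0,\xi_j^1$ on $[-20L\rho_j,20L\rho_j]$ with the following properties.*

1. *Both $\xi_j^0$ and $\xi_j^1$ have mass $\beta_j=\frac32e^{-j}$, and their first $L$ moments agree.*
2. *We have $e^{J/2}\le\rho_j\lesssim e^J$ and $\sum_j\beta_j\rho_j^2\lesssim e^J$.*
3. *The sums $\xi^b=\sum_j\xi_j^b$ satisfy $|\int x\,d\xi^b|\le1/J$ and*

$$\sup_s\int\phi_s\,d\xi^0\le1,\qquad\sup_s\int\phi_s\,d\xi^1\ge J-O(1).$$

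*Proof.* **The spread measures.** Let $\lambda(dx)=dx/(2|x|^3)$. Then $\int\phi_s\,d\lambda=1$ for all $s\ne0$. For $i\in\mathbb Z$, let $\lambda_i$ be its restriction to $I_i=\{e^i\le|x|<e^{i+1}\}$. This has first moment $0$, second moment $1$ and mass at most $e^{-2i}$. By scaling and compactness, there is $c_1>0$ with $\int\phi_s\,d\lambda_i\ge c_1$ for all $s\in I_i$.

**The concentrated measures.** Put $s_*=e^{J/2}$ and $y_j=e^{j-J/2}$. Let $\tau_j$ give mass $1/(s_*(s_*+y_j))$ to $s_*$ and mass $1/(y_j(s_*+y_j))$ to $-y_j$. It has first moment $0$, second moment $1$ and mass $e^{-j}$. Also

$$\int\phi_{s_*}\,d\tau_j=\frac{s_*}{s_*+y_j}\ge1-e^{j-J}.\tag{4}$$

**The corrections.** Let $K$ be a large absolute constant. For $i\in\mathbb Z$ and $1\le j\le J$, set

$$\varepsilon_i=\max\big(e^{-|i-J/2|/10},e^{-|i-J|/10}\big),\qquad d_j=\min(j,J-j),$$

$$b_j=\max(e^j,s_*),\qquad\rho_j=Kb_je^{d_j/4}.$$

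Apply Lemma 3 to $(1-\varepsilon_j)(\tau_j-\lambda_j)$ with radius $\rho_j$. It gives $\eta_j=\eta_j^+-\eta_j^-$ with $\int|x|^3d|\eta_j|\lesssim b_j$. The mass of $|\eta_j|$ is $O(b_j/\rho_j^3)$, which is at most $e^{-j}/2$ for large $K$. Define

$$\xi_j^0=(1-\varepsilon_j)\lambda_j+\eta_j^+,\qquad\xi_j^1=(1-\varepsilon_j)\tau_j+\eta_j^-,$$

and add atoms at zero to bring both masses to $\beta_j$. This gives property 1. Property 2 follows from $b_je^{d_j/4}\le e^J$ and $e^{-j}\rho_j^2=K^2e^{J-d_j/2}$.

**Property 3.** The first moments are $O(\sum_jb_j/\rho_j^2)=O(JK^{-2}e^{-J/2})$, which is at most $1/J$ for large $K$. The bound for $\xi^1$ follows from (4) and $\sum_j\varepsilon_j\lesssim1$.

For $\xi^0$, fix $s\in I_i$. Since $\sum_j(1-\varepsilon_j)\lambda_j\le\lambda-\varepsilon_i\lambda_i$, this part contributes at most $1-c_1\varepsilon_i$. For $|x|\ge\rho$ we have

$$\phi_s(x)\le2|x|^3\min\Big(\frac1{|s|},\frac{|s|}{\rho^2}\Big)\le\frac{2|x|^3}\rho\,e^{-|\ln(|s|/\rho)|/10}.$$

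Each $\ln\rho_j$ is within $\ln K+d_j$ of either $J/2$ or $J$. Therefore

$$\sum_j\int\phi_s\,d\eta_j^+\lesssim\sum_jK^{-1}e^{-d_j/4}\cdot K^{1/10}e^{d_j/10}\varepsilon_i\lesssim K^{-9/10}\varepsilon_i.$$

For large $K$ this is at most $c_1\varepsilon_i$. ∎

### B.3 Lower bounds in Theorem 2(a) and (b)

Let $J=\lceil\kappa^2+C_1\rceil$ for a large constant $C_1$, and let $g=\gamma/(1+3/J)$. Since $\kappa\le\kappa_*$, we have $J\le\ln T$, and so $T^{-0.24}\le g^2/J$. Dilate all the measures of Lemma 4 by $x\mapsto gx$. Note that $\sum_j\beta_j<1$.

We use priors with fixed masses for which $\sum_ap_a\,\mathrm{Law}(x_a)$ is $\xi^b$ plus an atom at zero. By Lemma 1 and (2), with probability $1-o(1)$ they satisfy, respectively,

$$M\le g\sqrt{1+1/J}+2g/J\le\gamma,\qquad M\ge g\sqrt{J-O(1)}-2g/J\ge\gamma\sqrt{J-O(1)}.$$

The last quantity is at least $\kappa\gamma$ if $C_1$ is large. As $ge^J\asymp1/m$, we have $|x_a|\le C_2L/m$ for an absolute $C_2$. So the priors are valid whenever $L\le m/(2C_2)$.

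**Equal masses.** Draw every $x_a$ from $\xi^b$, completed to a probability measure by an atom at zero.

If $m<6C_2$, the claimed bound is $O(1)$ for $C\ge6C_2$, and at least one sample is needed. Otherwise take the largest valid odd $L$, so that $L\asymp m$. Lemma 2(i) gives $n_{\rm eq}\gtrsim mT^{1-C/m}$, which proves the claim for $m\lesssim\ln T$.

If $m$ exceeds a large multiple of $\ln T$, take instead the least odd $L\ge\ln T$. Then $p_ax_a^2\lesssim L^2/(Tm^2)$, and Lemma 2(ii) gives $n_{\rm eq}\gtrsim Tm^2/\ln T$.

**Known masses.** Take the least odd $L\ge\ln T$, and let $\Sigma=\sum_j\beta_j\rho_j^2$. For each $j$, create $T_j=\lceil T\beta_j\rho_j^2/(2\Sigma)\rceil$ cells of mass $\beta_j/T_j$, and draw their $x_a$ from $\xi_j^b/\beta_j$. This uses at most $T/2+J$ cells. The others share the remaining mass and have $x_a=0$.

A cell of class $j$ has $p_a\le2\Sigma/(T\rho_j^2)\lesssim1/T$, and so $p_ax_a^2\lesssim L^2\gamma^2e^J/T$. Lemma 2(ii) gives $n_{\rm kn}\gtrsim Te^{-\kappa^2}/(\gamma^2\ln T)$. ∎

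### B.4 Lower bound in Theorem 2(c)

For a small constant $c_2$, put

$$L=\lceil\ln T\rceil,\qquad\epsilon=128\kappa^2\gamma^2/T,\qquad t=c_2\kappa^{-2}\ln\kappa,\qquad h=\epsilon/t.$$

By (P1), a polynomial $q$ of degree at most $L$ that is bounded by $1$ on $[h,L^2h]$ satisfies $|q(\epsilon)|\le\big(\frac{L+1}{L-1}\big)^L\le9$. By duality, there is a signed measure $\omega$ on $[h,L^2h]$, of total variation at most $9$, with $\int q\,d\omega=q(\epsilon)$ for all $q$ of degree at most $L$.

Let $\pi_1$ be uniform on $\{\pm1/2\}$. Let $\pi_0$ be $\lambda/(4\ln\kappa)$ restricted to $1/(2\kappa)\le|x|\le1/2$. Both are symmetric with second moment $1/4$. The measure $\pi_0$ has mass at most $\kappa^2/\ln\kappa$, and $\int\phi_s\,d\pi_0\le1/(4\ln\kappa)$. Define measures on pairs $(p,x)$ by

$$\sigma=\frac T4\,\delta_\epsilon\otimes\pi_1,\qquad\eta=\frac T4\Big[(\epsilon/p)^2\,\omega\otimes\pi_0+(\epsilon/p)^4\,\omega\otimes(\pi_1-\pi_0)\Big].$$

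They give the same integral to $p^ix^j$ for $1\le j\le i\le L$. For odd $j$, both integrals vanish. For $j=2$, the second term of $\eta$ vanishes and the first matches $\sigma$. For even $j\ge4$, the $\pi_0$ terms cancel.

Since $|\eta|\le\frac T4(\epsilon/p)^2|\omega|\otimes(2\pi_0+t^2\pi_1)$ and $\epsilon/p\le t$,

$$\int d|\eta|\lesssim c_2T,\qquad\int p\,d|\eta|\lesssim c_2T\epsilon,\qquad\int p\,\phi_s(x)\,d|\eta|\lesssim\frac{T\epsilon t}{\ln\kappa}\lesssim c_2\gamma^2.\tag{5}$$

In contrast, $\int p\,\phi_{1/2}(x)\,d\sigma=4\kappa^2\gamma^2$.

Write $\nu^\circ$ for the image of a measure $\nu$ under $(p,x)\mapsto(p,0)$, and set

$$\nu^0=\eta^++(\sigma+\eta^-)^\circ,\qquad\nu^1=\sigma+\eta^-+(\eta^+)^\circ.$$

These are symmetric in $x$, and they agree on $p^ix^j$ for $0\le j\le i\le L$. For small $c_2$, each has mass at most $T/2$ and $\int p\,d\nu^b\le T\epsilon\le1/2$.

Draw $T-1$ cells from $\nu^b/(T-1)$, completed by an atom at $(0,0)$. Give the last cell $p=1-\int p\,d\nu^b$ and $x=0$. The random cells have $p\le L^2h\lesssim L^2\gamma^{-2}/T$, so Lemma 1 applies. With (5), it shows that the two priors give $M\le\gamma$ and $M\ge\kappa\gamma$ with probability $1-o(1)$. Lemma 2(iii) now yields

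$$n_{\rm un}\gtrsim\frac1{Lh}\asymp\frac{T\ln\kappa}{\kappa^4\gamma^2\ln T}.\qquad∎$$

## C Upper bounds

### C.1 Unbiased estimation

Compute the mean loss $\hat\mu$ of a first sample, condition on it, and put $x_a=\theta_a-\hat\mu\in[-1,1]$. Draw Poisson$(n)$ further samples; there are at most $2n$ with probability $1-o(1)$. Replace each loss by a random sign with mean $\ell-\hat\mu$. The numbers of positive and negative signs in the cells are independent Poisson variables with means $nq_a^\pm$, where $q_a^\pm=p_a(1\pm x_a)/2$.

Below, $\zeta$ is a standard complex Gaussian in $\mathbb C$ or $\mathbb C^2$, with density proportional to $e^{-|\zeta|^2}$. Since $h|\zeta|\le h^2+|\zeta|^2/4$,

$$\mathbb E\big[(1+|\zeta|)^4e^{h|\zeta|}\big]\lesssim e^{h^2}.\tag{6}$$

**Lemma 5.** *Let $F$ be entire of exponential type on $\mathbb C^2$ and real on $\mathbb R^2$. From independent $K_i\sim\mathrm{Poisson}(nq_i)$, one can estimate $F(q)$ without bias and with variance $\mathbb E|F(q')-F(q)|^2$, where $q_i'=q_i+\zeta_i\sqrt{q_i/n}$.*

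*Proof.* In the Taylor series of $F$, replace each $q_i^j$ by $K_i(K_i-1)\cdots(K_i-j+1)/n^j$, which is unbiased. For $F_u(q)=e^{u\cdot q}$ with $u$ real, this gives $\hat F_u=\prod_i(1+u_i/n)^{K_i}$. Both $\mathbb E[\hat F_u\hat F_v]$ and $\mathbb E[F_u(q')\overline{F_v(q')}]$ equal $\exp\sum_iq_i(u_i+v_i+u_iv_i/n)$. Comparing coefficients proves the lemma for polynomials. The Taylor coefficients of a general $F$ are bounded by those of a multiple of some $F_u$, so dominated convergence applies. ∎

If $p_a$ is known, take $F(q)=p_aG((q_1-q_2)/p_a)$. This estimates $p_aG(x_a)$ with variance

$$p_a^2\,\mathbb E\big|G(x_a+\zeta/\sqrt{np_a})-G(x_a)\big|^2.\tag{7}$$

*Proof of the upper bound in Theorem 1.* With $G(x)=x^2$, we estimate $\sum p_ax_a^2=V+(\hat\mu-\mu)^2$ with variance at most $4/n+2T/n^2$. So $O(\sqrt T)$ samples estimate $V$ to any fixed accuracy. The two hypotheses imply $V\le\kappa_*^2\gamma^2$ and $V\ge\kappa^2\gamma^2$. ∎

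For Theorem 2, use $O(\kappa^4/\gamma^2)=O(T^{0.6})$ samples to get $|\hat\mu-\mu|\le\gamma/\kappa^2$ with probability $0.99$. This cost is negligible in every case. It remains to distinguish

$$\text{null: }\|x\|\le g:=(1+\kappa^{-2})\gamma,\qquad\text{alternative: }\|x\|^2\ge(\kappa^2-1)\gamma^2.$$

Let $H_r(x)$ equal $x^2$ for $|x|\le r$ and $2r|x|-r^2$ otherwise. Let $W_s(x)=\min(x^4/s^2,s|x|)$.

**Lemma 6.** *If $\|x\|\le g$ and $p(S)\le\beta$, then for all $r,s>0$,*

$$\sum_{a\in S}p_aH_r(x_a)\le g^2\big(4+\ln_+(r\sqrt\beta/g)\big),\qquad\sum_ap_aW_s(x_a)\le6g^2.$$

*Proof.* We have $H_r(x)=2\int_0^r(|x|-t)_+dt$. By (3) and the definition of the norm, $\sum_Sp_a(|x_a|-t)_+\le\min(2g\sqrt\beta,\,g^2/(2t))$. Split the integral at $t=g/\sqrt\beta$. For the second bound, integrate $W_s'(t)$ against the tail bound $\mathbb P[|x_A|>t]\le2g^2/t^2$. ∎

### C.2 Majorants

Let $k(u)=\big(\sin(u/8)/(u/8)\big)^4$. It has exponential type $1/2$. On $\mathbb R$, it satisfies $0\le k(u)\le\min(1,8^4/u^4)$ and $1-k(u)\le u^2/96$.

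**Lemma 7.** *There is an absolute $c_3\in(0,1/3]$ such that the following holds for large $\kappa$. Let $s\in(0,1]$, and let the numbers $\rho_a>0$ satisfy either*

$$\text{(E)}\quad\max_a\rho_a\le c_3\gamma e^{\kappa^2},\qquad\text{or}\qquad\text{(K)}\quad\sum_ap_a\rho_a^2\le c_3^2\gamma^2e^{\kappa^2}.$$

*Then there are entire functions $G_a$ of exponential type at most $1/\rho_a$ such that $G_a\ge\phi_{\pm s}$ and $|G_a'|\lesssim1+\rho_a$ on $\mathbb R$, and*

$$\|x\|\le g\quad\Longrightarrow\quad\sum_ap_aG_a(x_a)\le(\kappa^2-5)\gamma^2.$$

*Proof.* Put $D=c_3e^{\kappa^2}$ in case (E) and $D=c_3e^{\kappa^2/2}$ in case (K). In both cases $\sum p_a\rho_a^2\le D^2\gamma^2$, and $D\ge1$ for large $\kappa$.

Let $k_0=1-(1-k)^2$. It has type $1$, and $0\le k_0\le\min(1,2k)$. Define even functions $F,Q$, vanishing at zero, by $F''=2k_0$ and $Q''(u)=2u^2k_0(u)$. Then $0\le F\le H_{C_3}$ for an absolute $C_3\ge1$, and $Q\asymp W_1$. For $|u|\le\epsilon\le1$,

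$$k_0(u)(1+\epsilon^2u^2)\ge(1-u^4/2)(1+u^4)\ge1.$$

Comparing second derivatives gives

$$F+\epsilon^2Q\ge H_\epsilon\quad\text{on }\mathbb R.\tag{8}$$

If $\rho_a\le s$, let $G_a$ be a large constant multiple of $s^2Q(x/s)$. Since $\phi_{\pm s}\le16W_s$, we have $\phi_{\pm s}\le G_a\lesssim W_s$.

If $\rho=\rho_a>s$, put $t=\max(s,\rho/D)\le\rho$ and

$$G_a(x)=\frac st\Big[\rho^2F(x/\rho)+t^2Q(x/\rho)\Big]+s(t-s).$$

By (8), the bracket is at least $H_t(x)\ge(2t|x|-t^2)_+$. Hence $G_a(x)\ge(2s|x|-s^2)_+$. Using $\alpha H_r\le H_{\alpha r}$ for $0<\alpha\le1$, we also get

$$G_a\le H_{C_3\min(\rho,Ds)}+O(W_s)+\rho^2/D^2.$$

In both cases the type and derivative bounds hold, because $F'$ and $Q'$ are bounded and have type $1$. By Lemma 6, under the null,

$$\sum_ap_aG_a(x_a)\le O(\gamma^2)+\sum_{a:\rho_a>s}p_aH_{C_3\min(\rho_a,Ds)}(x_a).$$

Apply Lemma 6 to the last sum. In case (E), take $r=C_3D\gamma$ and $\beta=1$, which gives $g^2(\ln D+O(1))$. In case (K), take $r=C_3Ds$ and, by Markov's inequality, $\beta=D^2\gamma^2/s^2$. This gives $g^2(2\ln D+O(1))$.

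Either way, the total is at most $g^2(\kappa^2+\ln c_3+O(1))$, with the $O(1)$ independent of $c_3$. For small $c_3$ this is at most $g^2(\kappa^2-8)\le(\kappa^2-5)\gamma^2$. ∎

### C.3 Upper bounds in Theorem 2(a) and (b)

Here $m\ge1$, so $\gamma e^{\kappa^2}\le3$. Use the $O(\ln^2T)$ scales $s=(1-1/\kappa)^i\in[\gamma/2,1]$. At each scale, estimate $\sum p_aG_a(x_a)$. Reject if some estimate exceeds $(\kappa^2-3)\gamma^2$.

Under the alternative, the set attaining $\|x\|$ has $|\bar x_S|\in[\gamma,1]$. Some scale is therefore within relative error $1/\kappa$ of $|\bar x_S|$. By (2), the sum at that scale is at least $(1-\kappa^{-2})\|x\|^2\ge(\kappa^2-2)\gamma^2$. Since $\gamma^4\ge T^{-0.4}$, Chebyshev's inequality and a union bound show that variance $O(T^{-0.9}\ln T)$ suffices.

Take $\rho_a^2=40/(np_a\ln T)$. Condition (K) holds for some $n\asymp Te^{-\kappa^2}/(\gamma^2\ln T)$. With equal masses, (E) holds for some $n\asymp Tm^2/\ln T$. In both cases $n\ge40T/\ln T$ and $\sum p_a\rho_a^2\le1$. By (P2), (6) and (7), the variance is at most a constant times

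$$\sum_a\frac{p_a(1+\rho_a^2)}n\exp\frac4{np_a\rho_a^2}\lesssim\frac{T^{0.1}}n\lesssim T^{-0.9}\ln T.$$

This proves (b), and it proves (a) when $m\gtrsim\ln T$.

For the rest of (a), take $\rho_a=\rho=c_3\gamma e^{\kappa^2}\le1$ and $d=\lceil C_4/\rho\rceil\asymp m$, with $C_4$ large. We may assume $d\le\frac1{40}\ln T$. By (P2), the degree-$d$ Taylor polynomial of $G_a$ has error $O(\rho^{-d}|x|^{d+1}/d!)$, which is at most $x^4/20$ on $[-1,1]$. Add $x^4/20$ to this polynomial and call the result $\tilde G$. Then $G_a\le\tilde G\le G_a+x^4/10$ on $[-1,1]$. By Lemma 6 with $s=1$, using $\tilde G$ raises the null bound to at most $(\kappa^2-4)\gamma^2$, so the same test applies.

Also by (P2), $|\tilde G'(z)|\lesssim e^d\max(1,|z|)^{d-1}$ on $\mathbb C$. Write $N=n/T$. For $N\le d$, (7) and $\mathbb E|\zeta|^{2d}=d!$ bound the variance by a constant times

$$T^{-1}e^{2d}\,\mathbb E\big(1+|\zeta|/\sqrt N\big)^{2d}\lesssim T^{-1}(30d/N)^d.$$

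The choice $N=30d\,T^{-1/(10d)}\le d$ makes this $T^{-0.9}$. Hence $n_{\rm eq}\lesssim mT^{1-c/m}$. ∎

### C.4 Upper bound in Theorem 2(c)

In each cell put $w=(\sqrt{q^+},\sqrt{q^-})$, $y=w_1-w_2$ and $z=w_1+w_2$. Then $yz=px$, and

$$|y|\le\min(z,1),\qquad p\le z^2\le2p,\qquad|y|/z\le|x|\le2|y|/z.$$

For a small constant $c_4$, set

$$D=c_4\kappa^2/\sqrt{\ln\kappa}\in[1,\kappa^2],\qquad r=D\gamma/\sqrt T,\qquad t=\sqrt{\ln\kappa}/D.$$

Let $\psi(u)=u^2k(u)$ and $\chi(u)=\min(u^2,u^{-2})$. Then $0\le\psi\lesssim\chi$ on $\mathbb R$, and $\psi(u)\asymp u^2$ on $[-1,1]$. Define

$$\Gamma(u,v)=tr^2+\frac{r^2}t\,\psi(u/r)\psi(v/r)+\sum_\rho\rho^2\psi(u/\rho)^2\psi(v/\rho)^2,$$

where $\rho$ runs over $r,2r,4r,\dots$ up to $2$. Put

$$G_s=\Gamma(y,sz)+\Gamma(z,sy).$$

This is entire and even in each of $w_1,w_2$. It is therefore an entire function of $(q^+,q^-)$ of exponential type, and Lemma 5 applies. We estimate $Z_s=\sum_aG_s(w_a)$ at the scales $s=2^{-i}\in[\gamma,1/2]$.

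**The alternative.** For $s=2^{-i}$ with $i\ge1$, let $S_s=\{a:sz_a<|y_a|\le2sz_a\}$. These sets partition the cells with $x_a\ne0$. Let $Y=\max_s\sum_{S_s}y_a^2$. On $S_s$ we have $|x_a|\le4s$, and $p(S_s)\le Y/s^2$. So any set $S$ of mass $\beta$ satisfies

$$\sum_Sp_a|x_a|\le\sum_s4s\min(\beta,Y/s^2)\le16\sqrt{\beta Y}.$$

Thus $Y\gtrsim\kappa^2\gamma^2$. The maximizing scale has $Y\le8s^2$, so it is at least $\gamma$.

On $S_s$ we have $\Gamma(y,sz)\gtrsim y^2$. If $|y|>r$, use the term with $|y|\le\rho<2|y|$. If $|y|\le r$, the first two terms are at least a constant times $tr^2+y^4/(tr^2)\ge2y^2$. Hence $\max_sZ_s\ge c_5\kappa^2\gamma^2$, with $c_5>0$ independent of $c_4$.

**The null.** We bound the three parts of $\Gamma$ in turn. The constant terms contribute $2Ttr^2=2c_4\kappa^2\gamma^2$ to $Z_s$.

The middle terms are at most a constant times $t^{-1}\min(r^2,y^2)\big(\chi(sz/r)+\chi(z/r)\big)$. The class of cells with $b\le z<2b$ has mass at most $4Tb^2$, and on it $\min(r^2,y^2)\le2pH_{r/b}(x)$. By Lemma 6, the sum of $\min(r^2,y^2)$ over this class is at most $2g^2(4+\ln2D)\lesssim\gamma^2\ln\kappa$. The maxima of the factors $\chi$ over these classes sum to $O(1)$ as $b$ ranges over powers of two. So the middle terms contribute $O(t^{-1}\gamma^2\ln\kappa)=O(c_4\kappa^2\gamma^2)$.

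For $0<u\le v$, summing separately over $\rho\le v$ and $\rho>v$ gives

$$\sum_\rho\rho^2\chi(u/\rho)^2\chi(v/\rho)^2\lesssim u^4/v^2.$$

Apply this to the pairs $\{|y|,sz\}$ and $\{z,s|y|\}$. In each case the bound is at most $z^2W_s(y/z)\le2pW_s(x)$. By Lemma 6, these terms contribute $O(\gamma^2)$.

For small $c_4$ and large $\kappa$, every $Z_s$ is therefore at most $c_5\kappa^2\gamma^2/2$.

**The variance.** By (P2) and $\psi'(0)=0$, we have $|\psi(u)|\lesssim e^{|\mathrm{Im}\,u|}$ and $|\psi'(u)|\lesssim|u|e^{|\mathrm{Im}\,u|}$ on $\mathbb C$. The sum in $\Gamma$ has $O(\ln T)$ terms, and $1/t\le\kappa^2$. So for an absolute $C_5$ and all $w\in\mathbb C^2$,

$$|\nabla G_s(w)|\lesssim\kappa^2\ln T\cdot|w|\,e^{C_5|\mathrm{Im}\,w|/r}.$$

The principal square root satisfies $|\sqrt{q+h}-\sqrt q|\le|h|/\sqrt q$ for $q>0$ and complex $h$. The perturbation in Lemma 5 therefore moves $w_a$, which has length $\sqrt{p_a}$, by at most $|\zeta|/\sqrt n$. Take $n=40C_5^2/(r^2\ln T)$. By (6), the variance of the estimate of $Z_s$ is at most a constant times

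$$\kappa^4\ln^2T\,\Big(\frac1n+\frac T{n^2}\Big)T^{0.1}\lesssim(\kappa\gamma)^4\,T^{-0.9}\ln^4T\,\big(D^2\gamma^{-2}+D^4\big)\lesssim(\kappa\gamma)^4\,T^{-0.1}\ln^4T.$$

The last step uses $D\le\gamma^{-2}\le T^{0.2}$.

Reject if some estimate exceeds $\frac34c_5\kappa^2\gamma^2$. By Chebyshev's inequality and a union bound over the $O(\ln T)$ scales, this distinguishes the null from the alternative with probability $1-o(1)$. The sample size is

$$n\asymp\frac T{D^2\gamma^2\ln T}\asymp\frac{T\ln\kappa}{\kappa^4\gamma^2\ln T}.\qquad∎$$
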